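\documentclass[12pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\vrad}{\operatorname{vrad}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An asymptotically sharp MM* bound\\
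for sections and projections of convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $K\subset\R^n$ be a convex body and let $E$ be a non-zero subspace. We
prove that, in a suitable affine position of the pair $(K,E)$,
$$
  M(K\cap E)\,M^*(P_EK)\leq(1+o(1))\,(2n)^{1/4},
$$
and that the set of real density matrices attains this bound asymptotically.
Hence the logarithmic $MM^*$ estimate, which holds along every subspace for
symmetric bodies, fails along subspaces in general. We also show that
$(2n)^{1/4}$ is the asymptotic value of the largest $K$-convexity constant of
a centered convex body, defined with functions of mean zero. Both results come
from a moment-matching argument for non-negative functions on Gauss space. If
$E$ has dimension $m=\lfloor n^\alpha\rfloor$, with $0<\alpha\leq1/2$ fixed,
the worst case is asymptotic to $\sqrt m$ times the largest zero of a Hermite
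polynomial. For $m\geq\sqrt n$ it is $\sqrt{n/m}$, up to a factor
$C\log^2n$.
\end{abstract}

\section{Introduction}

Let $n\geq2$ and let $K\subset\R^n$ be a convex body, that is, a compact
convex set with interior points. We call $K$ centered if its barycenter is the
origin. Its support function is $h_K(x)=\max_{y\in K}\ip xy$. When the origin
is an interior point, the gauge $\norm x_K$ is the least $t\geq0$ such that
$x\in tK$, and the polar body is $K^\circ=\{h_K\leq1\}$. With $\Theta$ uniform
on the unit sphere, the mean-norm and the mean-width of $K$ are
\[
  M(K)=\E\norm\Theta_K,\qquad M^*(K)=\E h_K(\Theta).
\]

By results of Lewis~\cite{Lewis}, Figiel and Tomczak-Jaegermann~\cite{FT} and
Pisier (see \cite{Pisier}), every origin-symmetric body has a linear image
with $MM^*\leq C\log n$. Bizeul~\cite{Bizeul}, building on his work with
Klartag~\cite{BK}, recently removed the symmetry assumption: the same bound
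holds for every convex body in isotropic position. Paouris and
Pathak~\cite{PP} independently obtained sharp bounds on $M$ and $M^*$ in
another position.

The symmetric theory gives more than this. For a non-zero linear subspace $E$,
write $P_E$ for the orthogonal projection onto $E$, and set
\[
  \cJ(K,E)=\inf\,M(K'\cap E')\,M^*(P_{E'}K').
\]
The infimum is over all pairs $K'=T(K-z)$, $E'=TE$, with $T\in GL_n$ and
$z\in\operatorname{int}K$, and both means are computed inside $E'$. Thus we
compare a section of $K$ parallel to $E$ with a projection of $K$ onto $E$,
and we are free to choose the section, the kernel of the projection and the
Euclidean structure. For origin-symmetric $K$ one has
\begin{equation}\label{eq_sym}
  \cJ(K,E)\leq C\log n\qquad\text{for every }E.
\end{equation}
This is the form of the estimate which produces well-complemented Euclidean
subspaces; see \cite{FT} and \cite[Chapter~15]{MS}. Bizeul's theorem gives
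\eqref{eq_sym} for arbitrary bodies when $E=\R^n$. What happens along the
other subspaces? Our main result is that the logarithm is replaced by a power
of $n$, whose exponent and leading constant can both be computed.

\begin{theorem}\label{thm_main}
As $n\to\infty$,
\[
  \sup_{K,E}\cJ(K,E)=(1+o(1))\,(2n)^{1/4},
\]
where the supremum is over all convex bodies $K\subset\R^n$ and all non-zero
subspaces $E\subset\R^n$.
\end{theorem}

The lower bound comes from the real density matrices, that is, the real
positive semi-definite matrices of trace one. We refer to \cite{AS} for the
convex geometry of sets of quantum states.

Behind \eqref{eq_sym} stands Pisier's $K$-convexity inequality. Let $G$ be a
standard Gaussian vector in $\R^N$, with law $\gamma_N$. The Gaussian
projection of $f\in L^2(\gamma_N;\R^n)$ is the linear map
$Rf(x)=\E[f(G)\ip Gx]$. Pisier proved \cite[Chapter~2]{Pisier} that for
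origin-symmetric $K\subset\R^n$,
\begin{equation}\label{eq_pisier}
  \big(\E\norm{Rf(G)}_K^2\big)^{1/2}
  \leq C\log n\,\big(\E\norm{f(G)}_K^2\big)^{1/2}.
\end{equation}
For the gauge of a simplex the corresponding Rademacher projection has norm at
least $n/2$; see \cite{Rud2}. Banaszczyk, Litvak, Pajor and Szarek~\cite{BLPS}
got around this by modifying the definition, and deduced that
$\cJ(K,\R^n)\leq C\sqrt n$. The later improvements \cite{Rud2,BK,Bizeul,PP}
follow other routes, and they leave open whether \eqref{eq_pisier} itself has
a non-symmetric version. For a centered body $K$, let $\cR(K)$ be the least
constant that can replace $C\log n$ in \eqref{eq_pisier}, for all $N$ and all
$f$ with $\E f(G)=0$. If $K=-K$ this is the usual Gaussian $K$-convexity
constant, since $f$ may be replaced by its odd part.

\begin{theorem}\label{thm_K}
As $n\to\infty$,
\[
  \sup_K\cR(K)=(1+o(1))\,(2n)^{1/4},
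\]
where the supremum is over all centered convex bodies $K\subset\R^n$.
\end{theorem}

The upper bounds in both theorems rest on one inequality in Gauss space. Call
a non-empty family $\cP\subset L^2(\gamma_N)$ \emph{$n$-admissible} if its
linear span has dimension at most $n$ and every $p\in\cP$ satisfies
\[
  p\geq0,\qquad\int p\dd\gamma_N\leq1,\qquad\norm p_{L^2(\gamma_N)}\leq n^4.
\]
Write $p_1=\int xp(x)\dd\gamma_N(x)$ for the first moment of $p$, and let
\[
  w(\cP)=\E\sup_{p\in\cP}\ip{p_1}G
\]
be the Gaussian width of the set of first moments.

\begin{theorem}\label{thm_key}
For every $N$ and every $n$-admissible family $\cP\subset L^2(\gamma_N)$,
\[
  w(\cP)\leq\Big(1+\frac C{\log n}\Big)(2n)^{1/4},
\]
where $C>0$ is a universal constant.
\end{theorem}

To prove it, we integrate the functions of $\cP$ against a Gaussian measure
with a random mean $tY$. Its covariance is adjusted so that the second-order
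term of the resulting expansion vanishes on the whole span of $\cP$. There are
at most $n$ linear conditions to meet, and the adjustment has size at most
about $t^2\sqrt{2n}$. The covariance therefore stays positive until $t$ is
close to $(2n)^{-1/4}$, which explains the constant.

Theorem~\ref{thm_main} has a consequence for volumes. For $\dim E=m$,
Rudelson~\cite{Rud1} considered the Rogers-Shephard type ratio
\[
  \cD(K,E)=\left(\frac{|(K-K)\cap E|}{\max_{x}|K\cap(E+x)|}\right)^{1/m}.
\]
He proved that $\cD(K,E)\leq C\min\{\sqrt m,n/m\}\leq Cn^{1/3}$, and gave
examples where the ratio is at least $c\sqrt{\log n}$. The upper bound was the
source of the exponent $1/3$ in his $MM^*$ estimate~\cite{Rud2}. For a
comparison of symmetrizations about a fixed center, where the order $n/m$ is
optimal, see Brazitikos~\cite{Brazitikos}.

\begin{corollary}\label{cor_diff}
With the supremum taken as in Theorem~\ref{thm_main},
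\[
  \sup_{K,E}\cD(K,E)=(2+o(1))\,(2n)^{1/4}.
\]
\end{corollary}

\paragraph{Subspaces of prescribed dimension.}
Let $\cJ(n,m)$ be the supremum of $\cJ(K,E)$ over convex bodies
$K\subset\R^n$ and subspaces of dimension $m$. Let $\He_j$ be the monic
Hermite polynomial of degree $j$ for the measure $\gamma_1$, and let $\zeta_j$
be its largest zero.

\begin{theorem}\label{thm_profile}
\leavevmode
\begin{enumerate}[(i)]
\item Fix $0<\alpha\leq1/2$ and put $k=\lfloor1/(2\alpha)\rfloor$. If
$m=\lfloor n^\alpha\rfloor$ and $n\to\infty$, then
\[
  \cJ(n,m)=(\zeta_{k+1}+o(1))\sqrt m.
\]
\item If $\sqrt n\leq m\leq n$, then
\[
  c\sqrt{\frac nm}\leq\cJ(n,m)\leq C\sqrt{\frac nm}\,\log^2n.
\]
\end{enumerate}
\end{theorem}

The limit of $\cJ(n,m)/\sqrt m$ in (i) is a step function of $\alpha$. It
equals $1$ on $(1/4,1/2]$, $\sqrt3$ on $(1/6,1/4]$, $\sqrt{3+\sqrt6}$ on
$(1/8,1/6]$, and so on. Part (ii) shows how the polynomial loss disappears as
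$m$ approaches $n$, and its upper bound is the one place where we use the
estimates of \cite{Bizeul,BK}. We do not close the logarithmic gap in (ii).
Some loss is necessary at $m=n$, where the simplex gives $c\log n$
\cite{BLPS}. Products of sets of density matrices suggest the following.

\begin{conjecture}
If $1/2<\alpha<1$ is fixed and $m=\lfloor n^\alpha\rfloor$, then
$\cJ(n,m)=(1+o(1))\sqrt{2n/m}$.
\end{conjecture}

Section~\ref{sec_proofs} contains the proofs, and ends with an application to
couplings of low rank. Appendix~\ref{sec_hermite} lists the textbook facts on
Hermite expansions that we need.

\paragraph{Notation.}
The letters $C,c$ stand for positive universal constants, not always the same.
We use $|\cdot|$ for the volume of a set in its affine hull, and for the
Euclidean norm of a vector or a tensor. For matrices this is the
Hilbert-Schmidt norm. For a convex body $L\subset\R^m$ we put
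$\vrad(L)=(|L|/|B_2^m|)^{1/m}$. The $L^q$ norm of a random variable is
$\norm\cdot_q$, and $\preceq$ is the positive semi-definite order. The
dimension of $G$ and $\Theta$ is dictated by the context.

\section{The \texorpdfstring{$(2n)^{1/4}$}{fourth-root} bound and applications}
\label{sec_proofs}

We first rewrite the definition of $\cJ$. If $\dim E=m$, then
\begin{equation}\label{eq_uv}
  \cJ(K,E)=\inf_{z,u,v}\ \E\norm{u\Theta}_{K-z}\cdot\E h_K(v\Theta),
\end{equation}
where $z\in\operatorname{int}K$ and $u,v:\R^m\to\R^n$ are linear maps with
$u(\R^m)=E$ and $v^\top u=\Id$. Indeed, given $T$, take an isometry
$\iota:\R^m\to TE$ and put $u=T^{-1}\iota$ and $v=T^\top\iota$. Conversely,
given $u$ and $v$, put $Tx=(v^\top x,Sx)$, where $S:\R^n\to\R^{n-m}$ has
kernel $E$. Replacing $\Theta$ by $G$ multiplies the product in \eqref{eq_uv}
by $(\E|G|)^2$, a number between $m^2/(m+1)$ and $m$.

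\subsection{A moment-matching argument}

Let $H_j(x)$ be the Hermite tensor of order $j$, and let
$p_j=\int pH_j\dd\gamma_N$; see Appendix~\ref{sec_hermite}. To an
$n$-admissible family $\cP$ we attach
\[
  V_j=\operatorname{span}\{p_j:p\in\cP\},\qquad
  \sigma_j=\sup_{p\in\cP}|p_j|.
\]
Each $V_j$ consists of symmetric tensors and has dimension at most $n$. The
first part of the next lemma is the familiar level-$j$ inequality; see
\cite[Chapter~9]{OD}.

\begin{lemma}\label{lem_basic}
Let $n\geq8$ and let $\cP$ be $n$-admissible. Then
\begin{equation}\label{eq_level}
  \sigma_j\leq\sqrt{j!}\,\min\big\{n^4,\ e^8(\log n)^{j/2}\big\}.
\end{equation}
If $\Xi$ is a square-integrable random tensor of order $j$ and $\Xi'$ is an
independent copy, then
\begin{equation}\label{eq_copy}
  \E|P_{V_j}\Xi|^2\leq\sqrt n\,\norm{\ip\Xi{\Xi'}}_2.
\end{equation}
\end{lemma}

\begin{proof}
The first bound in \eqref{eq_level} follows from \eqref{eq_parseval}. For the
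second, let $q=\log n$ and let $q'$ be the conjugate exponent. Then
$\norm p_{q'}\leq\norm p_1^{1-2/q}\norm p_2^{2/q}\leq e^8$. By \eqref{eq_iso}
and \eqref{eq_hyper},
\[
  |p_j|^2=\int p\,\ip{p_j}{H_j}\dd\gamma_N\leq e^8q^{j/2}\sqrt{j!}\,|p_j|.
\]
For \eqref{eq_copy}, consider the operator $\Sigma=\E[\Xi\otimes\Xi]$. We have
$\Tr(P_{V_j}\Sigma)\leq\sqrt n\,|\Sigma|$ and $|\Sigma|^2=\E\ip\Xi{\Xi'}^2$.
\end{proof}

We now set up the proof of Theorem~\ref{thm_key}. Integrating out the
variables in $V_1^\perp$ preserves admissibility and first moments, so we may
assume that $N\leq n$. Then $w(\cP)\leq n^4\sqrt n$, so we may also assume
that $n$ is large.

Let $(A_l)$ be an orthonormal basis of $V_2$, and put $\Pi=P_{V_2}$. The
positive semi-definite matrix $\sum_lA_l^2$ has trace at most $n$. Let
$F\subset\R^N$ be the span of its eigenvectors with eigenvalue at most
$n^{2/3}$, and put $B_l=P_FA_lP_F$. Then
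\begin{equation}\label{eq_F}
  \dim F^\perp\leq n^{1/3},\qquad\sum_lB_l^2\preceq n^{2/3}\Id.
\end{equation}
Let $Y$ be a standard Gaussian vector in $F$, and let $Y_a$ be the Hermite
tensor of order $a$ of the Euclidean space $F$, evaluated at $Y$. Thus
$Y_0=1$, $Y_1=Y$ and $Y_2=Y\otimes Y-P_F$. Define
\[
  \eps=\frac1{\log n},\qquad
  t=\Big(\frac{(1-\eps)^3}{2n}\Big)^{1/4},\qquad
  \Delta=-t^2\,\Pi Y_2,\qquad
  \Omega=\{|\Delta|\leq1-\eps\}.
\]
By \eqref{eq_iso},
\begin{equation}\label{eq_Delta}
  \E[\Delta\otimes\Delta]\preceq2t^4\,\Pi=\frac{(1-\eps)^3}n\,\Pi.
\end{equation}
Hence $\E|\Delta|^2\leq(1-\eps)^3$, and Markov's inequality gives
$\mathbb P(\Omega)\geq\eps$. The error terms in the argument will be governed
by
\[
  \Xi_{a,b}=t^a\,Y_a\otimes\Delta^{\otimes b},\qquad
  r_{a,b}=\E\big[\mathbf 1_\Omega\,|P_{V_{a+2b}}\Xi_{a,b}|\big].
\]

\begin{lemma}\label{lem_error}
Let $a,b\geq0$ be integers and $j=a+2b$. Then
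\begin{enumerate}[(i)]
\item $r_{a,b}\leq\sqrt{n\,a!}\;t^a(1-\eps)^b$;
\item $r_{a,b}\leq(3j)^{j/2}\,n^{(1-b)/4}$ if $b\geq1$;
\item $r_{1,1}+r_{2,1}\leq Cn^{-1/6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\tau\in V_j$ be a unit tensor, and let $\tau(Y_a)$ be its contraction
with $Y_a$ in the first $a$ indices. On $\Omega$ we have
$|\ip\tau{\Xi_{a,b}}|\leq t^a(1-\eps)^b|\tau(Y_a)|$, while
$\E|\tau(Y_a)|^2\leq a!$ by \eqref{eq_iso}. Sum the squares over an
orthonormal basis of $V_j$.

(ii) Let primes denote independent copies. By \eqref{eq_iso} and
\eqref{eq_Delta},
\[
  \norm{\ip{Y_a}{Y_a'}}_2\leq a!\,N^{a/2},\qquad
  \norm{\ip\Delta{\Delta'}}_2\leq n^{-1/2}.
\]
These scalar products are polynomials in $(Y,Y')$ of degrees at most $2a$ and
$4$. Using H\"older's inequality, \eqref{eq_hyper} and $t^2\sqrt N\leq1$, we
get
\[
  \norm{\ip{\Xi_{a,b}}{\Xi'_{a,b}}}_2
  \leq t^{2a}\,\norm{\ip{Y_a}{Y_a'}}_4\,\norm{\ip\Delta{\Delta'}}_{4b}^b
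  \leq3^aa!\,(4b)^{2b}n^{-b/2}
  \leq(3j)^jn^{-b/2}.
\]
Now apply \eqref{eq_copy}.

(iii) Since $\Pi Y_2=\sum_l\ip{B_l}{Y_2}A_l$, the product formulas
\eqref{eq_wick}, applied in $F$, give
\begin{align*}
  -t^{-3}\,\Xi_{1,1}&=(\Id\otimes\Pi)Y_3+2\sum_lB_lY\otimes A_l,\\
  -t^{-4}\,\Xi_{2,1}&=(\Id\otimes\Pi)Y_4
  +2\sum_l(B_lY_2+Y_2B_l)\otimes A_l+2\sum_lB_l\otimes A_l.
\end{align*}
By \eqref{eq_iso}, the projections of the first terms on the right onto $V_3$
and $V_4$ have mean square at most $6n$ and $24n$. The last term of each line
has mean square $4\sum_l|B_l|^2\leq4n$. In particular
$r_{1,1}\leq Ct^3\sqrt n\leq Cn^{-1/4}$.

It remains to treat the middle term of the second line. Let $\tau\in V_4$ be a
unit tensor, and let $\tau_l$ be its contraction with $A_l$ in the last two
indices. The matrices $\tau_l$ are symmetric and $\sum_l|\tau_l|^2\leq1$. The
scalar product of $\tau$ with the middle term is
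$4\ip{\sum_lB_l\tau_l}{Y_2}$, and \eqref{eq_F} gives
\[
  \Big|\sum_lB_l\tau_l\Big|^2
  \leq\Big\|\sum_lB_l^2\Big\|_{\mathrm{op}}\sum_l|\tau_l|^2\leq n^{2/3}.
\]
So the projection of the middle term onto $V_4$ has mean square at most
$32n^{5/3}$. Therefore $r_{2,1}\leq Ct^4n^{5/6}\leq Cn^{-1/6}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_key}]
For large $n$ we have $t^2\leq\eps/2$. On $\Omega$, the spectrum of
$\Id-t^2P_F+\Delta$ therefore lies in $(0,2)$. Let $\nu$ be the Gaussian
measure on $\R^N$ with this covariance and with mean $tY$. Its density with
respect to $\gamma_N$ belongs to $L^2(\gamma_N)$, and
\[
  \int e^{\ip x\xi-|\xi|^2/2}\dd\nu(x)
  =e^{t\ip Y\xi-t^2|P_F\xi|^2/2}\,e^{\ip{\Delta\xi}\xi/2}
  =\sum_{a,b\geq0}\frac{\ip{\Xi_{a,b}}{\xi^{\otimes(a+2b)}}}{a!\,b!\,2^b}.
\]
This identifies the Hermite coefficients of the density. By
\eqref{eq_parseval}, for every $p\in\cP$,
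\[
  0\leq\int p\dd\nu
  =\sum_{j\geq0}\ \sum_{a+2b=j}\frac{\ip{p_j}{\Xi_{a,b}}}{a!\,b!\,2^b}.
\]
The term $j=0$ is at most $1$, and the term $j=1$ is $t\ip{p_1}Y$. Since
$p_2\in V_2$, the term $j=2$ is
\[
  \tfrac12\ip{p_2}{t^2Y_2+\Delta}=\tfrac12t^2\ip{p_2}{Y_2-\Pi Y_2}=0.
\]
Consequently, on $\Omega$,
\begin{equation}\label{eq_pointwise}
  t\sup_{p\in\cP}\ip{p_1}{-Y}\leq1+\mathcal E,\qquad\text{where}\quad
  \mathcal E=\sum_{j\geq3}\ \sum_{a+2b=j}
  \frac{\sigma_j\,|P_{V_j}\Xi_{a,b}|}{a!\,b!\,2^b}.
\end{equation}

We claim that $\E[\mathbf 1_\Omega\mathcal E]\leq Cn^{-1/10}$. By
\eqref{eq_level} and Lemma~\ref{lem_error}(iii), the pairs $(a,b)=(1,1)$ and
$(2,1)$ contribute at most $Cn^{-1/6}\log^2n$. For every other pair with
$j\geq3$, the integer $s=\max\{a-2,b-1\}$ is positive and
$j\leq3s+4\leq7s$. Parts (i) and (ii) of the lemma then give
\[
  r_{a,b}\leq(3j)^{j/2}n^{-s/4}\leq(3j)^{j/2}n^{-j/28}.
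\]
By \eqref{eq_level}, those among these pairs with $j\leq\log^3n$ contribute at
most
\[
  e^8\sum_{j\geq3}j\,(3\log^7n)^{j/2}\,n^{-j/28}\leq Cn^{-1/10}.
\]
For $j>\log^3n$ we use $\sigma_j\leq\sqrt{j!}\,n^4$, part (i) of the lemma and
$(2b)!\leq4^b(b!)^2$:
\[
  \frac{\sigma_j\,r_{a,b}}{a!\,b!\,2^b}
  \leq n^{9/2}\left[\binom jat^{2a}(1-\eps)^{j-a}\right]^{1/2}
  \leq n^{9/2}(1-\eps+t^2)^{j/2}\leq n^{9/2}e^{-\eps j/4}.
\]
The sum of these terms decays faster than any power of $n$. This proves the
claim.

By Markov's inequality, the event $\Omega\cap\{\mathcal E\leq\eps\}$ has
probability at least $\eps/2$. By \eqref{eq_pointwise}, on this event the
variable $\sup_p\ip{p_1}{-Y}$ is at most $(1+\eps)/t$. It is a
$\sigma_1$-Lipschitz function of $Y$, so its variance is at most $\sigma_1^2$
by the Gaussian Poincar\'e inequality. Chebyshev's inequality shows that its
mean is at most $(1+\eps)/t+\sigma_1\sqrt{2/\eps}$. Adding the component of
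$G$ in $F^\perp$ and using \eqref{eq_F}, we obtain
\[
  w(\cP)\leq\frac{1+\eps}t+\sigma_1\sqrt{2/\eps}+\sigma_1n^{1/6}.
\]
Since $\sigma_1\leq e^8\sqrt{\log n}$, the theorem follows.
\end{proof}

\subsection{The upper bounds in Theorems~\ref{thm_main} and~\ref{thm_K}}

We use the classical inclusion $-K\subset nK$, valid for centered $K$.

\paragraph{The Gaussian projection.}
Let $K$ be centered, let $\E f(G)=0$ and $\E\norm{f(G)}_K^2=1$, and write
$Rf(x)=Ax$. For $\xi\in K^\circ$ put
\[
  p^\xi=\norm f_K-\ip f\xi.
\]
Then $0\leq p^\xi\leq(n+1)\norm f_K$ and $\int p^\xi\dd\gamma_N\leq1$. So these
functions form an $(n+1)$-admissible family $\cP$. Since
$p_1^\xi=p_1^0-A^\top\xi$, we have $w(\cP)=\E\norm{AG}_K$. Also
$|A^\top\xi|\leq2\sigma_1$ for $\xi\in K^\circ$, so $\norm{AG}_K$ has variance
at most $4\sigma_1^2$. Thus
\[
  \E\norm{Rf(G)}_K^2\leq w(\cP)^2+C\log n,
\]
and Theorem~\ref{thm_key} gives $\cR(K)\leq(1+o(1))(2n)^{1/4}$.

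\paragraph{Sections and projections.}
Following Lewis~\cite{Lewis}, we choose the position by maximizing a
determinant. The constraint is designed so that optimizing over the center
produces a function of mean zero.

\begin{lemma}\label{lem_dual}
Let $K\subset\R^n$ be a convex body and let $\dim E=m\geq1$. There is an
$(n+1)$-admissible family $\cP\subset L^2(\gamma_m)$ such that
\[
  \cJ(K,E)\leq(1+C/m)\,w(\cP).
\]
\end{lemma}

\begin{proof}
Put $\delta=1/n$. If $K_0\subset K\subset(1+\delta)K_0$, then
$\cJ(K,E)\leq(1+\delta)\cJ(K_0,E)$ by \eqref{eq_uv}. As $\cJ$ is translation
invariant, we may assume that $K$ has a smooth boundary and is centered. For
$z\in\R^n$ and linear $u:\R^m\to E$, let
\[
  \Phi(z,u)=\E\big(\norm{z+uG}_K-1\big)_+^2.
\]
This function is convex and of class $C^1$, and $\{\Phi\leq\delta^4\}$ is a
compact neighborhood of $(0,0)$. Let $(z,u)$ maximize $|\det u|$ on this set.
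Then $u$ is onto $E$ and $\Phi(z,u)=\delta^4$. Moreover
$\nabla\Phi(z,u)\neq0$, because $\Phi(0,0)=0$. Define on $\R^m$
\[
  \eta(y)=\big(\norm{z+uy}_K-1\big)_+,\qquad
  g(y)=\eta(y)\,(\nabla\norm\cdot_K)(z+uy),
\]
with $g=0$ wherever $\eta=0$. Below, $\eta$ and $g$ are evaluated at $G$ inside
expectations. The Lagrange multiplier rule gives $\lambda\in\R$ such that
\[
  \E g=0,\qquad u^\top\E[g\otimes G]=\lambda\Id.
\]
Taking the trace and using the homogeneity of the gauge,
\begin{equation}\label{eq_lambda}
  \lambda m=\E\ip g{z+uG}=\E\eta+\E\eta^2,\qquad\text{where }\ \E\eta^2=\delta^4.
\end{equation}
In particular $\lambda>0$, and $v=\lambda^{-1}\E[g\otimes G]$ satisfies
$v^\top u=\Id$.

For $x\in K$ put $p^x=(\eta-\ip gx)/(\lambda m)$. The gradient of the gauge
takes values in $K^\circ$, so $0\leq p^x\leq(n+1)\eta/(\lambda m)$. By
\eqref{eq_lambda} and $\E g=0$, we have $\int p^x\dd\gamma_m\leq1$ and
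$\norm{p^x}_2\leq(n+1)n^2$. Hence $\cP=\{p^x:x\in K\}$ is $(n+1)$-admissible.
Since $p^x_1=p^0_1-v^\top x/m$,
\begin{equation}\label{eq_width}
  \E h_K(vG)=m\,w(\cP).
\end{equation}

We turn to the mean-norm. By Jensen's inequality,
$\norm z_K\leq1+\E\eta\leq1+\delta^2$. Therefore $L=(1+\delta)K-z$ contains
$(\delta-\delta^2)K$, and
\[
  uG\in(K-z)+\eta K\subset\Big(1+\frac\eta{\delta-\delta^2}\Big)L.
\]
This gives $\E\norm{uG}_L\leq1/(1-\delta)$. In terms of the interior point
$z'=z/(1+\delta)$ of $K$,
\[
  \E\norm{uG}_{K-z'}\leq\frac{1+\delta}{1-\delta}.
\]
Insert this and \eqref{eq_width} in \eqref{eq_uv}, and recall that
$m/(\E|G|)^2\leq1+1/m$.
\end{proof}

If $m\geq n^{1/4}$, Lemma~\ref{lem_dual} and Theorem~\ref{thm_key} give
$\cJ(K,E)\leq(1+o(1))(2n)^{1/4}$. If $m<n^{1/4}$, we use instead
$w(\cP)\leq\sigma_1\sqrt m\leq Cn^{1/8}\sqrt{\log n}$. This proves the upper
bound in Theorem~\ref{thm_main}.

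\subsection{Optimality of the estimates}\label{sec_opt}

Recall that $M^*(L)\geq\vrad(L)$ by Urysohn's inequality, and that
$M(L)\geq1/\vrad(L)$ by integration in polar coordinates. Let $z,u,v$ be as in
\eqref{eq_uv}. Since $v^\top=u^{-1}$ on $E$,
\begin{align}
  \E\norm{u\Theta}_{K-z}&\geq\vrad\big(u^{-1}((K-z)\cap E)\big)^{-1},
  \label{eq_Mlow}\\
  \E h_K(v\Theta)=\tfrac12\,\E h_{K-K}(v\Theta)
  &\geq\tfrac12\vrad\big(u^{-1}((K-K)\cap E)\big).\notag
\end{align}
Multiplying these inequalities, we find
\begin{equation}\label{eq_DJ}
  \cD(K,E)\leq2\,\cJ(K,E).
\end{equation}

\paragraph{Density matrices.}
Let $D_d$ be the set of real positive semi-definite matrices of size $d+1$ and
trace one. It is a convex body in its affine hull, which has dimension
$d(d+3)/2$. Write symmetric matrices in block form
\[
  \begin{pmatrix}s&x^\top\\ x&\Sigma\end{pmatrix},
  \qquad s\in\R,\quad x\in\R^d,
\]
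and let $E_d=\{s=0,\ \Sigma=0\}$, identified with $\R^d$ through $x$. A section
of $D_d$ parallel to $E_d$ is obtained by fixing $s\geq0$ and $\Sigma\succeq0$
with $s+\Tr\Sigma=1$. It is the ellipsoid $\sqrt s\,\Sigma^{1/2}B_2^d$, whose
volume radius is
\[
  \sqrt s\,(\det\Sigma)^{1/(2d)}\leq\sqrt{\frac{s(1-s)}d}\leq\frac1{2\sqrt d}.
\]
For a unit vector $\theta\in\R^d$, the two matrices
$\frac12(1,\pm\theta)\otimes(1,\pm\theta)$ lie in $D_d$, and their difference
is the point $\theta$ of $E_d$. So $(D_d-D_d)\cap E_d\supset B_2^d$, and
\begin{equation}\label{eq_density}
  \cD(D_d,E_d)\geq2\sqrt d.
\end{equation}
Choose the largest $d$ with $d(d+3)/2\leq n$, so that $d=\sqrt{2n}-O(1)$.
Taking the product with a cube brings the dimension up to $n$ and does not
change $\cD$. Together with \eqref{eq_DJ} and the upper bound already proved,
this establishes Theorem~\ref{thm_main} and Corollary~\ref{cor_diff}.

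\paragraph{Sharpness for the Gaussian projection.}
The body $K=D_d-\Id/(d+1)$ is centered, by orthogonal invariance. Its gauge on
matrices of trace zero is $\norm A_K=-(d+1)\lambda_{\min}(A)$. For non-zero
$x\in\R^d$ put
\[
  \omega(x)=\Big(1,\ \sqrt d\,\frac x{|x|}\Big),\qquad
  f(x)=\frac{\omega(x)\otimes\omega(x)-\Id}{d+1}.
\]
Then $\E f(G)=0$ and $\norm f_K=1$. Only the odd part of $f$ contributes to
$Rf$, whence
\[
  Rf(x)=\frac{\E|G|}{(d+1)\sqrt d}
  \begin{pmatrix}0&x^\top\\ x&0\end{pmatrix},\qquad
  \norm{Rf(x)}_K=\frac{\E|G|}{\sqrt d}\,|x|.
\]
Thus $\cR(K)\geq\E|G|=(1-o(1))\sqrt d$. Choosing $d$ as above and taking the
product with a centered cube completes the proof of Theorem~\ref{thm_K}.

\begin{remark}
No other choice of origin restores a logarithmic bound. Up to conjugation by a
rotation, an interior point $z$ of $D_d$ is a positive diagonal matrix. Take
$\omega=(1,\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_d)$ and
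$f=z^{1/2}(\omega\otimes\omega-\Id)z^{1/2}$. Then $f$ has mean zero and
$\norm f_{D_d-z}=1$, while $\norm{Rf(x)}_{D_d-z}=\sqrt{2/\pi}\,|x|$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm_profile}}

For part (i), write $\zeta=\zeta_{k+1}$ and note that
$2k\alpha\leq1<(2k+2)\alpha$. The number $\zeta$ enters through Gauss
quadrature \cite[Chapter~III]{Szego}: some probability measure on the zeros of
$\He_{k+1}$ has the same moments as $\gamma_1$ up to order $2k+1$.

\paragraph{Upper bound in (i).}
Fix $\delta>0$. We claim that there is a non-negative polynomial on $\R$ of the
form
\begin{equation}\label{eq_psi}
  \psi(s)=\zeta+\delta-s+\sum_{j=2k+2}^{j_0}c_j\He_j(s).
\end{equation}
Project the cone of all non-negative polynomials orthogonally, in
$L^2(\gamma_1)$, onto the polynomials of degree at most $2k+1$. Suppose that
$\zeta+\delta-s$ is not in the image. By separation there is a polynomial
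$\phi\neq0$ of degree at most $2k+1$ such that
\[
  \int(\zeta+\delta-s)\,\phi\dd\gamma_1\leq0\leq\int Q^2\phi\dd\gamma_1
  \qquad\text{for all polynomials }Q.
\]
Polynomials are dense in $L^2(|\phi|\dd\gamma_1)$, so $\phi\geq0$. Hence $\phi$
has degree at most $2k$, and Gauss quadrature gives
$\int(\zeta-s)\phi\dd\gamma_1\geq0$. It follows that
$\int\phi\dd\gamma_1\leq0$, a contradiction. This proves the claim.

Let $\cP$ be the family of Lemma~\ref{lem_dual}. Integrating $p\in\cP$ against
$\psi(\ip x\theta)\dd\gamma_m(x)$, for a unit vector $\theta$, we obtain from
\eqref{eq_psi}
\[
  \ip{p_1}\theta\leq\zeta+\delta+\sum_{j=2k+2}^{j_0}
  |c_j|\,\sigma_j\,|P_{V_j}\theta^{\otimes j}|.
\]
By \eqref{eq_copy}, with a constant $C_j$ depending only on $j$,
\[
  \E|P_{V_j}\Theta^{\otimes j}|^2
  \leq\sqrt{n+1}\,\big(\E\ip\Theta{\Theta'}^{2j}\big)^{1/2}
  \leq C_j\sqrt{n/m^j}.
\]
For $j\geq2k+2$ this decays like a power of $n$. On the other hand $\sigma_j$
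is bounded by a power of $\log n$, and $j_0$ and the $c_j$ depend only on $k$
and $\delta$. Therefore $w(\cP)\leq(\zeta+\delta+o(1))\sqrt m$. As $\delta$ is
arbitrary, Lemma~\ref{lem_dual} gives the upper bound.

\paragraph{Lower bound in (i).}
Consider the space of functions of mean zero on $\mathbb S^{m-1}$ which are
restrictions of polynomials of degree at most $2k$. For large $n$, its
dimension is at most $\binom{m+2k}{2k}\leq m^{2k}\leq n$. Let $K$ be the convex
body $\{q:q\geq-1\}$ in this space. Let $E$ be the subspace of linear
functions, identified with $\R^m$. What follows is unaffected by taking the
product of $K$ with a centered cube.

Let $z,u,v$ be as in \eqref{eq_uv}. Composing $u$ and $v$ with the same
orthogonal map, we may assume that $u$ is a positive definite matrix. The
section $(K-z)\cap E$ has support function at most $1+z(-\theta)$ in the
direction $\theta$. Its mean-width, and hence its volume radius, is at most
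$1$. By \eqref{eq_Mlow},
\[
  \E\norm{u\Theta}_{K-z}\geq(\det u)^{1/m}.
\]
Let $\phi(s)=(\He_{k+1}(s)/(s-\zeta))^2$. Since $\He_{k+1}$ is orthogonal to
polynomials of degree $k$, we have $\int(s-\zeta)\phi\dd\gamma_1=0$. The
moments of $\sqrt m\,\Theta_1$ converge to those of $\gamma_1$, so
\[
  \beta:=\frac{\E[\Theta_1\phi(\sqrt m\,\Theta_1)]}{\E\phi(\sqrt m\,\Theta_1)}
  =\frac{\zeta+o(1)}{\sqrt m}.
\]
For each unit vector $\theta$, the function
$q_\theta=\phi(\sqrt m\ip\theta\cdot)/\E\phi(\sqrt m\,\Theta_1)-1$ belongs to
$K$. By rotation invariance, $\E[\Theta_iq_\Theta]$ is the linear function
$\beta e_i\in E$. Therefore
\[
  \E h_K(v\Theta)\geq\E\ip{v^\top q_\Theta}\Theta
  =\beta\Tr(u^{-1})\geq\beta m\,(\det u)^{-1/m}.
\]
Hence $\cJ(K,E)\geq\beta m=(\zeta+o(1))\sqrt m$.

\paragraph{Lower bound in (ii).}
If $m>n/2$, use \eqref{eq_DJ} and $\cD\geq1$. Otherwise put
$d=\lfloor n/m\rfloor-1$, so that $1\leq d\leq m$, and write $m=\sum_id_i$ with
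$d\leq d_i\leq2d-1$. The product of the bodies $D_{d_i}$ has dimension
$\sum_id_i(d_i+3)/2\leq m(d+1)\leq n$, which we raise to $n$ with a cube. Let
$E$ be the product of the $E_{d_i}$. Both volumes in the definition of $\cD$
are multiplicative, so \eqref{eq_density} and \eqref{eq_DJ} give
$\cJ(n,m)\geq\sqrt d\geq c\sqrt{n/m}$.

\paragraph{Upper bound in (ii).}
Let $L\subset\R^d$, $d\geq2$, be a centered convex body whose uniform measure
has covariance matrix $\Gamma$. We use the estimates
\begin{equation}\label{eq_bizeul}
  \E\norm{\Gamma^{1/2}G}_L\leq C\sqrt{\log d},\qquad
  \E h_L(\Gamma^{-1/2}G)\leq Cd\sqrt{\log d}.
\end{equation}
These are Theorems~1.4 and~1.1 of \cite{Bizeul}. The first is due to Bizeul and
Klartag~\cite{BK}, and both depend on the third-moment bound coming from
\cite{CK,Letwin}. We apply them to the fiber product
\[
  L=\{(y,x_1,\dots,x_r)\in E^\perp\times E^r:\ y+x_i\in K\text{ for all }i\},
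  \qquad r=2\lceil n/m\rceil,
\]
which has dimension at most $5n$. By symmetry its barycenter has the form
$(y_0,x_0,\dots,x_0)$, with $y_0+x_0\in\operatorname{int}K$. After translating
$K$, we may assume that $L$ is centered. Let $(Y,X_1,\dots,X_r)$ be uniform in
$L$. Given $Y$, the $X_i$ are independent and identically distributed. After a
linear change of variables in $E$, we may also assume that
$\E\Cov(X_1\mid Y)=\Id_E$.

Let $G_E$ be a standard Gaussian vector in $E$. The mean of a convex function
of a centered Gaussian vector increases with the covariance. Since
$\Gamma\succeq0\oplus\Id_E\oplus\dots\oplus\Id_E$, we get from
\eqref{eq_bizeul}
\begin{equation}\label{eq_fiber}
  \E\norm{G_E}_K=\E\norm{(0,G_E,0,\dots,0)}_L\leq C\sqrt{\log n}.
\end{equation}
Next let $\pi(y,x_1,\dots,x_r)=r^{-1/2}\sum_i(-1)^ix_i$. As $r$ is even, the
conditional means of the $X_i$ cancel in this sum, and
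$\pi\Gamma\pi^\top=\Id_E$. Hence $\pi^\top\pi\preceq\Gamma^{-1}$. Put
$Z=(K-K)\cap E$. Letting the $x_i$ alternate between two points of one fiber
shows that $\pi L\supset\frac{\sqrt r}2Z$. Thus, again by \eqref{eq_bizeul},
\[
  \E h_Z(G_E)\leq\frac2{\sqrt r}\,\E h_L(\pi^\top G_E)\leq C\sqrt{nm\log n}.
\]
By the Hahn-Banach theorem, each $x\in E$ has an extension $g(x)\in\R^n$ with
$P_Eg(x)=x$ and $h_{K-K}(g(x))=h_Z(x)$. Taking the one of least Euclidean norm
makes $g$ measurable. The linear map $v=Rg$ satisfies $P_Ev=\Id_E$. Pisier's
inequality \eqref{eq_pisier} for the norm $h_{K-K}$, and the equivalence of the
first two Gaussian moments of a norm, yield
\[
  \E h_K(vG_E)\leq\E h_{K-K}(vG_E)\leq C\log n\cdot\sqrt{nm\log n}.
\]
Insert this and \eqref{eq_fiber} in \eqref{eq_uv}, with $z=0$ and $u$ the
inclusion of $E$. This completes the proof of Theorem~\ref{thm_profile}.

\subsection{An application to couplings of low rank}

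Let $X$ and $Y$ be standard Gaussian vectors in $\R^N$. Say that the coupling
$(X,Y)$ has rank at most $n$ if its law has a density of the form
$\kappa(x,y)=\sum_{i=1}^nf_i(x)g_i(y)$ with respect to
$\gamma_N\otimes\gamma_N$. The factors $f_i$ and $g_i$ may change sign.

\begin{corollary}
The supremum of $\E\ip XY$ over all $N$ and all couplings of rank at most $n$
equals $(1+o(1))(2n)^{1/4}$.
\end{corollary}

\begin{proof}
For $y$ outside a null set, which we discard, $\kappa_y=\kappa(\cdot,y)$ is a
probability density with a finite first moment. These densities span a subspace
of $L^1(\gamma_N)$ of dimension at most $n$. Choose among them a basis
$(\kappa_{y_i})$ whose determinant is, in absolute value, at least half of the
supremum. Cramer's rule gives $\kappa_y\leq\phi:=2\sum_i\kappa_{y_i}$ for every
$y$. Let $S=\{\phi\leq n^4\}$. Then $\gamma_N(S^c)\leq2n^{-3}$, and the family
$\cP=\{\kappa_y\mathbf 1_S\}$ is $n$-admissible.

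The vector $\E[X\mid Y]$ lies in a fixed subspace $V$ of dimension at most $n$,
so $\E\ip XY=\E\ip X{P_VY}$. By H\"older's inequality, the event
$\{X\notin S\}$ contributes at most
$\gamma_N(S^c)^{1/2}(\E|P_VG|^4)^{1/2}\leq Cn^{-1/2}$ to the last expectation.
The event $\{X\in S\}$ contributes at most
$\E\sup_{p\in\cP}\ip{p_1}{P_VY}\leq w(\cP)$. The upper bound now follows from
Theorem~\ref{thm_key}.

For the lower bound, take
\[
  \kappa(x,y)=\frac12\Big(1+\sqrt N\,\frac{\ip xy}{|x|\,|y|}\Big)^2.
\]
Both marginals are Gaussian. The rank is at most $N(N+3)/2$, because the
constants belong to the span of the functions $x_ix_j/|x|^2$. Finally,
$\E\ip XY=(\E|G|)^2/\sqrt N=(1-o(1))\sqrt N$, and we may take
$N=\sqrt{2n}-O(1)$.
\end{proof}

\appendix
\section{Hermite tensors}\label{sec_hermite}

Everything in this appendix is standard; see \cite[Chapters~2, 3 and~5]{Janson}.
The Hermite tensors are the symmetric tensors $H_j(x)\in(\R^N)^{\otimes j}$
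defined by
\[
  e^{\ip x\xi-|\xi|^2/2}=\sum_{j\geq0}\frac1{j!}\ip{H_j(x)}{\xi^{\otimes j}}.
\]
Thus $H_0=1$, $H_1(x)=x$, $H_2(x)=x\otimes x-\Id$, and
$\ip{H_j(x)}{\theta^{\otimes j}}=\He_j(\ip x\theta)$ for unit vectors $\theta$.
For every tensor $\tau$ of order $j$,
\begin{equation}\label{eq_iso}
  \E\ip\tau{H_j(G)}^2\leq j!\,|\tau|^2,
\end{equation}
with equality if $\tau$ is symmetric. For $p,q\in L^2(\gamma_N)$, Parseval's
identity reads
\begin{equation}\label{eq_parseval}
  \int pq\dd\gamma_N=\sum_{j\geq0}\frac{\ip{p_j}{q_j}}{j!},
  \qquad p_j=\int pH_j\dd\gamma_N.
\end{equation}
Let $B$ be a symmetric matrix, and let $H_j[B]$ be the contraction of $H_j$
with $B$ in the last two indices. Wick's formula gives
\begin{equation}\label{eq_wick}
\begin{aligned}
  \ip B{H_2}\,H_1&=H_3[B]+2BH_1,\\
  \ip B{H_2}\,H_2&=H_4[B]+2(BH_2+H_2B)+2B.
\end{aligned}
\end{equation}
Lastly, by Nelson's hypercontractivity theorem, a polynomial $Q$ of degree at
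most $j$ satisfies
\begin{equation}\label{eq_hyper}
  \norm{Q(G)}_q\leq(q-1)^{j/2}\,\norm{Q(G)}_2,\qquad q\geq2.
\end{equation}

\end{document}
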